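\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\prob}{\stackrel{P}{\longrightarrow}}
\newcommand{\one}{{\bf 1}}
\newcommand{\bbr}{{\mathbb R}}
\newcommand{\bbc}{{\mathbb C}}
\newcommand{\A}{{\mathcal A}}
\newcommand{\B}{{\mathcal B}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\ii}{{\rm i}}
\newcommand{\vep}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\sgn}{sgn}

\numberwithin{equation}{section}

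\begin{document}

\title[Free convolution without free independence]{A note on free convolution without free independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For each $d\ge1$, a random unitary matrix $U_N$ is constructed with the following property. Let $A_N$ and $Y_N$ be any Hermitian matrices which are jointly independent of $U_N$ and have non-random limiting spectral distributions, and let $V_N=U_NA_NU_N^*$. Then the sum of $V_N$ and $Y_N$, and their product if $A_N\ge0$, obey the laws of free convolution. If the limit of $Y_N$ is supported on at most $2d$ points, every self-adjoint polynomial in the two has the free limit. Nevertheless, for suitable diagonal $A_N$ and $Y_N$, asymptotic free independence fails at a moment of degree $2d+1$ in $V_N$, and $A_N$ may have the eigenvalues of a Wishart matrix. It is also shown that, for norm bounded matrices, the failure cannot be postponed to a higher degree.
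\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
The theorem of \cite{v91} explains why the spectra of sums and products of large random matrices are so often given by free convolutions, and the appearance of these convolutions is commonly read as a sign of free independence. \cite{cch} distinguish several meanings of asymptotic free independence, for a complex Wishart matrix $W_N$ and an independent Hermitian matrix $Y_N$ with limiting spectral distribution $\mu$. Their Theorems 2.1 and 2.2 assume that $\mu$ is compactly supported, and treat traces (under moment conditions) and spectral distributions of polynomials in $W_N$ and $Y_N$. Their Theorem 2.3 allows any $\mu$, but treats only the sum and the product. The last conclusion looks weaker. However, it is asserted for \emph{every} independent $Y_N$, and one may suspect that so much information forces the other conclusions. This is what happens in classical probability: if the law of $f(X)+g(Y)$ is the convolution of the laws of the summands for all Borel $f$ and $g$, then $X$ and $Y$ are independent. In the same vein, one may ask whether free independence from all matrices with one given limit $\mu$ forces free independence from all matrices.

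This note determines how far these conclusions can be improved without further information on the matrix. Theorem \ref{t1} constructs, for each $d$, a random rotation which produces the free convolutions for all pairs of matrices independent of it, and produces free independence whenever $\mu$ is supported on at most $2d$ points, but does not produce free independence in general. In particular, Theorem 2.3 of \cite{cch} holds word for word for a matrix which has the eigenvalues of $W_N$ and for which their other two theorems are false. The failure occurs at a moment of degree $2d+1$ in the rotated matrix. Theorem \ref{t2} shows that no norm bounded example can do better. Theorem \ref{t3} then answers the second question for norm bounded matrices with a non-degenerate limit: a compactly supported $\mu$ suffices if and only if its support is infinite.

Among earlier works, the closest in spirit is \cite{cve}, where the freeness of a given pair is graded by the first moment at which its sum departs from the free convolution. In the example below there is no such departure, whichever independent matrix is added. \cite{marcus} observes that, in a fixed dimension, a pair may realize the finite free additive convolution but not the multiplicative one. \cite{af} construct rotations other than the Haar unitary which do produce free independence. It is well known that joint distributions are determined by sums with matrix coefficients of all sizes, as in the linearization trick of \cite{ht}, and that an operator-valued Cauchy transform at a single matrix size carries less information. We are not aware of an earlier example in which this loss persists against every independent matrix. The construction rests on the identity of \cite{al}. It also uses Lemma \ref{l2}, which serves only as a tool, and whose one-variable prototype is due to \cite{bv95}. The proof given for that lemma combines the higher conjugate variables of \cite{v98} with the flow method of \cite{moser}. The idea of realizing a law by power series in semicircular elements comes from \cite{gs}.

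\section{The results}\label{sec:results}
Matrices indexed by $N$ are $N\times N$ unless stated otherwise, and $\tr$ denotes the normalized trace. A sequence of random Hermitian matrices \emph{has limit} $\mu$ if its empirical spectral distribution converges weakly in probability to the non-random probability measure $\mu$. The expected empirical spectral distribution then converges to $\mu$ as well. A sequence $(Z_N)$ is \emph{bounded} if $P(\|Z_N\|\le M)\to1$ for some constant $M$, the norm being the operator norm. Given probability measures $\nu$ and $\mu$ on $\bbr$, let $v$ and $y$ be freely independent self-adjoint operators with these distributions, affiliated with a tracial von Neumann algebra; see \cite{bv93}. The distribution of a self-adjoint operator $z$ is denoted by ${\mathcal L}(z)$.

Let $(V_N)$ be a bounded sequence of random Hermitian matrices having a limit. Put
\[
\widetilde V_N:=H_NV_NH_N^*\,,
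\]
where $H_N$ is a Haar unitary matrix independent of $V_N$. The matrix $\widetilde V_N$ is asymptotically freely independent of deterministic matrices, and so serves as a benchmark. We say that $V_N$ is \emph{free to order $k$} if
\[
\tr\bigl(V_NB_N^{(1)}\cdots V_NB_N^{(j)}\bigr)-\tr\bigl(\widetilde V_NB_N^{(1)}\cdots\widetilde V_NB_N^{(j)}\bigr)\prob0
\]
for all $j\le k$ and all bounded deterministic sequences $B_N^{(1)},\ldots,B_N^{(j)}$. If this holds for every $k$, then $V_N$ is asymptotically freely independent of every bounded deterministic family which converges in $*$-distribution. The following two conditions will be compared with this property.
\begin{enumerate}
\item[$({\sf S}_d)$] For every bounded sequence of deterministic Hermitian $dN\times dN$ matrices $Y_N$, and every $k\ge1$,
\[
\tr\bigl[(I_d\otimes V_N+Y_N)^k\bigr]-\tr\bigl[(I_d\otimes\widetilde V_N+Y_N)^k\bigr]\prob0\,.
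\]
\item[$({\sf F}_\mu)$] For every bounded sequence of deterministic Hermitian matrices $Y_N$ with limit $\mu$, and every polynomial $p$ in two non-commuting variables,
\[
\tr p(V_N,Y_N)-\tr p(\widetilde V_N,Y_N)\prob0\,.
\]
\end{enumerate}
Thus $({\sf S}_1)$ says that $V_N$ obeys the law of free additive convolution with every deterministic matrix, and $({\sf F}_\mu)$ says that it is asymptotically freely independent of every deterministic matrix with limit $\mu$.

The first result is the example. The number of \emph{alternations} of a polynomial $p(x,y)$ is the total number of occurrences of $xy$ and $yx$ in its monomials. For a given $d$, let $D_N$ be the diagonal matrix with
\[
D_N(i,i):=\lceil(2d+2)i/N\rceil,\quad1\le i\le N\,.
\]

\begin{theorem}\label{t1}
For every $d\ge1$, there exist random unitary matrices $U_N$ with the following properties. Let $A_N$ and $Y_N$ be random Hermitian matrices with limits $\nu$ and $\mu$, not necessarily compactly supported, such that the pair $(A_N,Y_N)$ is independent of $U_N$. Put $V_N:=U_NA_NU_N^*$.
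\begin{enumerate}[(a)]
\item The matrix $V_N+Y_N$ has limit $\nu\boxplus\mu$. If $A_N\ge0$, then $V_N^{1/2}Y_NV_N^{1/2}$, whose eigenvalues are those of $Y_NV_N$, has limit $\nu\boxtimes\mu$.
\item Let $p$ be a self-adjoint polynomial. If $\mu$ is supported on at most $2d$ points, or if $p$ has fewer than $d$ alternations, then $p(V_N,Y_N)$ has limit ${\mathcal L}(p(v,y))$.
\item If $(A_N)$ is bounded, then $V_N$ satisfies $({\sf S}_d)$, and satisfies $({\sf F}_{\mu'})$ for every $\mu'$ supported on at most $2d$ points.
\item Suppose that $(A_N)$ is bounded, that $A_N$ is diagonal with non-increasing diagonal entries, and that $\nu$ is not a point mass. Let $p_d(x,y):=xyxy^2\cdots xy^{2d+1}$. Then, for some $\theta=\theta(d,\nu)>0$,
\[
\tr p_d(V_N,D_N)-\tr p_d(\widetilde V_N,D_N)\prob\ii^d\theta\,,
\]
where $\ii=\sqrt{-1}$. In particular, $V_N$ is not free to order $2d+1$.
\end{enumerate}
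\end{theorem}

\begin{remark}\label{rem1}
In (d), free independence fails in the spectral sense too. Indeed, let $p$ be the self-adjoint part of $\ii^{-d}p_d$. The sequence $p(V_N,D_N)$ is bounded, and the limit of its normalized trace exceeds the free value by $\theta$. Hence its expected empirical spectral distribution does not converge to the law predicted by free independence.
\end{remark}

\begin{remark}
Let $W_N$ be the Wishart matrix of \cite{cch}, taken independent of $U_N$, and let $A_N$ list its eigenvalues in non-increasing order. Then $V_N$ has exactly the eigenvalues of $W_N$. By (a), Theorem 2.3 of that paper holds with $V_N$ in place of $W_N$. By (b), so does its Theorem 2.2, for self-adjoint polynomials and for $\mu$ supported on at most $2d$ points. For $Y_N=D_N$, its Theorems 2.1 and 2.2 both become false after this replacement. This follows from (d) and Remark \ref{rem1}, since each moment of $\|W_N\|$ is bounded in $N$.
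\end{remark}

The next result shows that the degree $2d+1$ is the largest possible, even if only one of the two properties in (c) is required.

\begin{theorem}\label{t2}
Let $(V_N)$ be a bounded sequence of random Hermitian matrices having a limit. Assume either $({\sf S}_d)$, or $({\sf F}_\mu)$ for one compactly supported $\mu$ whose support has at least $2d$ points. Then $V_N$ is free to order $2d$.
\end{theorem}

The last result combines the two.

\begin{theorem}\label{t3}
Let $\nu$ and $\mu$ be compactly supported, with $\nu$ not a point mass. Among bounded sequences of random Hermitian matrices with limit $\nu$, the following hold.
\begin{enumerate}[(a)]
\item Condition $({\sf F}_\mu)$ implies freeness to all orders if and only if the support of $\mu$ is infinite.
\item For no $d$ does $({\sf S}_d)$ imply $({\sf S}_{d+1})$.
\end{enumerate}
\end{theorem}

\section{Some facts}\label{sec:facts}
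This section collects the known results which will be used. A finite family of matrices is said to \emph{converge} if the normalized trace of every $*$-polynomial in it converges. The limit of a bounded family is always realized in a $C^*$-algebra with a faithful trace. Statements about limits apply along subsequences as well.

The first fact is Voiculescu's theorem; see Section 5.4 of \cite{agz} and Chapter 4 of \cite{ms}. GUE matrices are normalized so that their norms tend to $2$.

\begin{fact}\label{f1}
Let ${\bf A}_N$ and ${\bf B}_N$ be bounded deterministic families, each of which converges. If $H_N$ is a Haar unitary matrix, then $(H_N{\bf A}_NH_N^*,{\bf B}_N)$ converges in probability, and the two limiting families are free. Independent GUE matrices converge in probability, jointly with ${\bf B}_N$, to free standard semicircular elements which are free from the limit of ${\bf B}_N$.
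\end{fact}

Its version with amalgamation is in Section 3 of \cite{bdj}; see also Theorem 6.10 of \cite{hjns}.

\begin{fact}\label{f2}
Fix $m\ge2$, let $N$ run over multiples of $m$, and let $Q_N$ be the projection on the first $N/m$ coordinates. Let ${\bf A}_N$ and ${\bf B}_N$ be bounded deterministic families such that each of $({\bf A}_N,Q_N)$ and $({\bf B}_N,Q_N)$ converges. If $\widehat H_N$ is Haar distributed on the group of unitary matrices commuting with $Q_N$, then $(\widehat H_N{\bf A}_N\widehat H_N^*,{\bf B}_N,Q_N)$ converges in probability. The limits of the first two families are free with amalgamation over the span of $1$ and the limit of $Q_N$, for the trace preserving conditional expectation.
\end{fact}

Recall that a moment is the sum, over non-crossing partitions, of products of free cumulants, and that freeness amounts to the vanishing of mixed cumulants. The following is Theorem 14.4 of \cite{ns}.

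\begin{fact}\label{f3}
If $\{e_1,\ldots,e_r\}$ and $\{z_1,\ldots,z_r\}$ are free with respect to $\varphi$, then
\[
\varphi(e_1z_1\cdots e_rz_r)=\sum_{\pi\in NC(r)}\kappa_\pi[e_1,\ldots,e_r]\prod_{J\in\pi^c}\varphi\Bigl(\prod_{j\in J}z_j\Bigr)\,,
\]
where $\pi^c$ is the Kreweras complement. The only term in which $\pi^c$ has one block is $\varphi(e_1)\cdots\varphi(e_r)\varphi(z_1\cdots z_r)$.
\end{fact}

The next fact is elementary. It follows from the product rule, because a non-crossing partition with a given block is a choice of one non-crossing partition for each cyclic gap of that block.

\begin{fact}\label{f4}
Let the moments $\tau_t$ be given by cumulants $\kappa^t$ which are invariant under cyclic rotation and differentiable in $t$. Then
\[
\frac d{dt}\tau_t(z_1\cdots z_k)=\sum_{\emptyset\ne J\subset\{1,\ldots,k\}}\Bigl(\frac d{dt}\kappa^t(z_j:j\in J)\Bigr)\prod_g\tau_t(g)\,,
\]
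where $g$ runs over the $\#J$ words, possibly empty, which lie between cyclically consecutive positions of $J$.
\end{fact}

For the following, see \cite{v95}, \cite{sp98} and Chapter 9 of \cite{ms}.

\begin{fact}\label{f5}
Let $E$ be a conditional expectation from a $C^*$-algebra onto a finite dimensional unital subalgebra $\cD$. Freeness over $\cD$ is equivalent to the vanishing of mixed $\cD$-valued cumulants, and it implies that $d\times d$ matrices over the algebras concerned are free over $M_d(\cD)$. For small $g\in\cD$, put
\[
\cK_a(g):=\sum_{k\ge0}E\bigl(g(ag)^k\bigr)\,.
\]
If $a$ and $b$ are free over $\cD$, then the germs of $\cK_a$ and $\cK_b$ at $0$ determine that of $\cK_{a+b}$.
\end{fact}

The last assertion holds because the $R$-transform is additive, while $\cK_a$ and $R_a$ determine each other through $\cK_a(g)=g+gR_a(\cK_a(g))\cK_a(g)$.

The next result is the theorem of \cite{al}.

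\begin{fact}\label{f6}
If $n\ge2d$ and $X_1,\ldots,X_n\in M_d(\bbc)$, then
\[
\sum_{\alpha\in S_n}\sgn(\alpha)X_{\alpha(1)}\cdots X_{\alpha(n)}=0\,.
\]
\end{fact}

The last one is the rank inequality; see Theorem A.43 of \cite{bs} and Section 3 of \cite{bv93}.

\begin{fact}\label{f7}
For a matrix $a$, or an operator affiliated with a tracial von Neumann algebra, let $\rk(a)$ be the normalized trace of its range projection. Then $\rk(a+b)\le\rk(a)+\rk(b)$ and $\rk(ab)\le\min(\rk(a),\rk(b))$. If $a$ and $b$ are self-adjoint, their spectral distribution functions differ everywhere by at most $\rk(a-b)$.
\end{fact}

\section{Proofs}\label{sec:proofs}
Two lemmas are needed. Let $\Psi$ be a linear map from a unital complex algebra to a vector space, which is tracial, that is, $\Psi(ab)=\Psi(ba)$. Extend it coefficientwise to formal power series in commuting variables $s$ and $z$. If $f$ and $g$ are such series with constant term $1$, then
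\begin{equation}\label{eq.log}
\Psi(\log(fg))=\Psi(\log f)+\Psi(\log g)\,.
\end{equation}
Indeed, for $\partial=s\partial_s+z\partial_z$, traciality gives $\partial\Psi(\log f)=\Psi(f^{-1}\partial f)$, and shows that the latter is additive over products.

\begin{lemma}\label{l1}
Suppose that $\Psi$ vanishes on a unital subalgebra $\cT$. For a fixed element $a$, the following are equivalent, each being required for all $k\ge1$ and $b,b'\in\cT$:
\[
\text{(i) }\Psi\bigl((a+b)^k\bigr)=0;\quad\text{(ii) }\Psi\bigl((ab)^k\bigr)=0;\quad\text{(iii) }\Psi\bigl((ab+b')^k\bigr)=0\,.
\]
\end{lemma}

\begin{proof}
Being polynomial identities, these conditions extend to power series $b,b'$ with coefficients in $\cT$. By homogeneity, (i) also holds with $za$ in place of $a$. Assume (i), and apply \eqref{eq.log} to
\[
1-za(1+sb)=\bigl((1+sb)^{-1}-za\bigr)(1+sb)\,.
\]
It follows that $\Psi(\log(1-za(1+sb)))=0$, and the coefficient of $s^kz^k$ gives (ii). Similarly, (iii) follows from (ii) and
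\[
1-z(ab+b')=\bigl(1-zab(1-zb')^{-1}\bigr)(1-zb')\,.
\]
Finally, (i) is a special case of (iii).
\end{proof}

For $R>0$, let $\cS_R$ be the Banach $*$-algebra of series $f=\sum_wf_ww$, indexed by words $w$ in self-adjoint letters $x_1,\ldots,x_r$, with norm
\[
\|f\|_R:=\sum_w|f_w|R^{|w|}\,.
\]
Words are identified with their strings of indices. Let $\sigma=(\sigma_1,\ldots,\sigma_r)$ be free standard semicircular elements.

\begin{lemma}\label{l2}
Let $L\ge3$. Let $q$ be a complex function on words of length $L$, which is invariant under cyclic rotation and is conjugated by reversal. Then there exist $\vep>0$ and self-adjoint $\Phi^t_1,\ldots,\Phi^t_r\in\cS_8$, for $0\le t\le\vep$, such that $\Phi^0_i=x_i$, and the free cumulants of $\Phi^t_1(\sigma),\ldots,\Phi^t_r(\sigma)$ are $\delta_{ij}$ in order $2$, $tq$ in order $L$, and zero in all other orders.
\end{lemma}

\begin{proof}
By rescaling $t$, assume that $\sum_w|q(w)|\le1$. For $0\le t\le1$, define a linear functional $\tau_t$ by the moment-cumulant formula, using the desired cumulants. Its positivity is not assumed. It is tracial, and $\tau_t(g^*)=\overline{\tau_t(g)}$. Since $\#NC(k)\le4^k$, its $j$-th derivative in $t$ at a word $g$ is at most $|g|^j4^{|g|}$ in modulus, for $j=0,1,2$. Thus $\tau_t$ and these derivatives are uniformly bounded functionals on $\cS_6$.

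For words $w=w_1\cdots w_k$ and $g$, put
\[
\partial_w(g):=\sum_{g=g_0w_1g_1\cdots w_kg_k}\tau_t(g_0)\cdots\tau_t(g_k)\,.
\]
Then $\partial_\emptyset=\tau_t$ and $|\partial_w(g)|\le5^{|g|}$. In a factorization of $x_ig$, the first letter is either $w_1$ or the first letter of $g_0$. In the latter case, expand $\tau_t(g_0)$ according to the block containing that letter. This gives
\begin{equation}\label{eq.rec}
\partial_{iw}(g)=\partial_w(x_ig)-\one(w=iw')\partial_{w'}(g)-t\sum_{|u|=L-1}q(iu)\partial_{uw}(g)\,,
\end{equation}
where $w'$ is $w$ without its first letter, and the middle term is absent if $w$ is empty.

We first represent these functionals by power series. Consider the system
\[
\xi_\emptyset=1,\qquad\xi_{iw}=\xi_wx_i-\one(w=iw')\xi_{w'}-t\sum_{|u|=L-1}q(iu)\xi_{uw}\,,
\]
in the Banach space of families $(\xi_w)$ with norm $\sup_w40^{-|w|}\|\xi_w\|_{10}$. For $t\le t_0:=40^{2-L}/4$, the linear part of the right hand side has norm at most
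\[
\frac{10}{40}+40^{-2}+t\,40^{L-2}\le\frac34\,.
\]
So there is a unique solution, which is bounded and Lipschitz in $t\in[0,t_0]$. The differences $e_w(g):=\tau_t(\xi_wg)-\partial_w(g)$ satisfy the recursion \eqref{eq.rec}, and $e_\emptyset=0$. The number
\[
\sup_{w,g}40^{-|w|}10^{-|g|}|e_w(g)|
\]
is finite, and by the same estimate it is at most $3/4$ of itself. Hence $\partial_w(g)=\tau_t(\xi_wg)$.

Put $\eta_{t,i}:=L^{-1}\sum_uq(iu)\xi_u$, and let $\delta_t$ be the derivation sending $x_i$ to $\eta_{t,i}$. In Fact \ref{f4}, mark one of the $L$ positions of $J$, to obtain
\begin{equation}\label{eq.cont}
\frac d{dt}\tau_t(g)=\frac1L\sum_i\sum_{g=g'x_ig''}\sum_uq(iu)\partial_u(g''g')=\tau_t(\delta_tg)\,.
\end{equation}
Applying this to $g^*$ and conjugating shows that it also holds with $\eta_{t,i}^*$ in place of $\eta_{t,i}$. We may therefore replace each $\eta_{t,i}$ by its self-adjoint part.

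It remains to integrate \eqref{eq.cont}. If $f\in\cS_R$ and $Z$ is a tuple in a Banach algebra with $\max_i\|Z_i\|\le R$, then $\|f(Z)\|\le\|f\|_R$. On the set $\max_i\|Z_i\|\le R-1$, the first two derivatives of $Z\mapsto f(Z)$ are $O(\|f\|_R)$. By Picard's theorem, for a small $\vep\le t_0$ the equation
\[
\partial_TZ_{t,T}=\eta_T(Z_{t,T}),\qquad Z_{t,t}=x\,,
\]
has a solution for $0\le t\le T\le\vep$ within distance $1$ of $x$ in $\cS_8^r$. By uniqueness it is self-adjoint, and by uniqueness in $\cS_7^r$,
\[
Z_{t,T}=Z_{t',T}(Z_{t,t'}),\qquad t\le t'\le T\,.
\]
Fix $T$ and a word $g$, and let $f_t:=g(Z_{t,T})$, which is bounded in $\cS_8$. For $t'=t+h$ we have $Z_{t,t'}=x+h\eta_{t'}+O(h^2)$, and so, in $\cS_6$,
\[
f_t=f_{t'}(Z_{t,t'})=f_{t'}+h\,\delta_{t'}f_{t'}+O(h^2)\,.
\]
Equation \eqref{eq.cont} extends by continuity to $\cS_8$. It follows that $\tau_t(f_t)-\tau_{t'}(f_{t'})=O(h^2)$ uniformly, so that $\tau_t(f_t)$ is constant. Thus $\tau_0(g(Z_{0,T}))=\tau_T(g)$. Since $\tau_0$ is the law of $\sigma$, the choice $\Phi^T:=Z_{0,T}$ proves the lemma.
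\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
The plan is to perturb a column of circular elements by a cumulant which $d\times d$ matrices cannot detect, and to let $U_N$ be a uniformly chosen rotation of a coordinate subspace onto the range of this column. Steps 1--4 concern the limiting operators, and Steps 5 and 6 the matrices.

\medskip\noindent\emph{Step 1: the perturbation.}
Put $n:=2d+1$ and $m:=2d+2$. Writing $\one$ for the vector in $\bbc^m$ with all entries $1$, define
\[
\omega(\alpha_1,\ldots,\alpha_n):=\ii^d\det(\one,\alpha_1,\ldots,\alpha_n),\qquad\alpha_j\in\bbc^m\,.
\]
Let $\omega_{i_1\ldots i_n}$ be its values on the standard basis. These are invariant under cyclic rotation because $n$ is odd. They are conjugated by reversal, which has sign $(-1)^d$. Expanding along the first column and using Fact \ref{f6},
\begin{equation}\label{eq.pi}
\sum_{i_1,\ldots,i_n}\omega_{i_1\ldots i_n}X_{i_1}\cdots X_{i_n}=0\quad\text{for all }X_1,\ldots,X_m\in M_d(\bbc)\,.
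\end{equation}

Apply Lemma \ref{l2} with $r=2m$ and $L=2n$, and put
\[
c_j:=2^{-1/2}\bigl(\Phi^t_{2j-1}(\sigma)+\ii\,\Phi^t_{2j}(\sigma)\bigr),\qquad1\le j\le m\,.
\]
A multilinear form may be prescribed in any basis. We choose $q$ so that, up to cyclic rotation, the only non-zero cumulants of the $c_j$ and $c_j^*$ are among
\[
\kappa_2(c_j^*,c_j)=1,\qquad\kappa_{2n}(c_{i_1}^*,c_{i_1},\ldots,c_{i_n}^*,c_{i_n})=t\,\omega_{i_1\ldots i_n}\,.
\]
The two symmetries of $\omega$ are those which the lemma requires. From now on $0\le t\le\vep$, where $\vep$ depends only on $d$.

Let $\cN$ be generated by the limit of any convergent bounded deterministic family of matrices, and let $(\cM,\tau)$ be its reduced free product with $C^*(1,\sigma)$. Equip $M_m(\cM)$ with $\varphi:=\tr\otimes\tau$, and put $\B:=M_m(\cN)$. Let $C$ be the column with entries $c_1,\ldots,c_m$, and define
\[
\Gamma:=CC^*,\qquad S:=C^*C,\qquad\Delta(b):=(\tau(b_{ii}))_{i\le m}\quad\text{for }b\in M_m(\cM)\,.
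\]
The operators $C$, $\Gamma$ and $S$ depend on $t$. At $t=0$, $\Gamma$ is the limit of a unitarily invariant Wishart matrix, and so is free from $\B$ by Fact \ref{f1}.

For $b_1,\ldots,b_k\in\B$, we claim that
\begin{equation}\label{eq.key}
m\frac d{dt}\varphi(\Gamma b_1\cdots\Gamma b_k)=\sum\omega\bigl(\Delta(h_1),\ldots,\Delta(h_n)\bigr)\prod_{j=1}^n\tau(f_j)\,.
\end{equation}
The sum is over all sets of $n$ disjoint non-empty arcs of the cycle $(1,\ldots,k)$, listed in cyclic order. If the $j$-th arc runs from $i$ to $i'$, then $h_j:=b_i\Gamma b_{i+1}\cdots\Gamma b_{i'}$. The element $f_j$ is the ordered product of $C^*b_lC$ over the positions $l$ between the $j$-th arc and the next, and is $1$ if there are none.

To see this, write $m\varphi(\Gamma b_1\cdots\Gamma b_k)=\tau(C^*b_1C\cdots C^*b_kC)$, expand in entries, and use Fact \ref{f4}. The cumulants involving $\cN$ do not depend on $t$. A contributing set $J$ therefore consists of $n$ letters $c^*$ alternating with $n$ letters $c$, each $c^*$ having the same index as the next $c$. These pairs mark the ends of the arcs, and summing over the other indices gives \eqref{eq.key}.

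\medskip\noindent\emph{Step 2: moments which are not affected.}
The following quantities do not depend on $t$:
\begin{enumerate}[(I)]
\item $(\Tr\otimes\varphi)((\Gamma b)^k)$ for $b\in M_d(\B)$, where $\Gamma$ stands for $I_d\otimes\Gamma$;
\item $\varphi(\Gamma b_1\cdots\Gamma b_k)$, if $b_k\in\B$ and $b_1,\ldots,b_{k-1}$ lie in a unital subalgebra $\cC\subset\B$ of dimension at most $2d$;
\item $\varphi(\Gamma^{r_1}b_1\cdots\Gamma^{r_k}b_k)$, if $k<n$, $r_j\ge0$ and $b_j\in\B$.
\end{enumerate}

For (I), define $d\times d$ scalar matrices, for small $z\in\bbc$, by
\[
{\bf h}_i(z):=\sum_{l\ge1}z^l\Delta_i\bigl(b(\Gamma b)^{l-1}\bigr),\qquad{\bf f}(z):=\sum_{l\ge0}z^l\tau\bigl((C^*bC)^l\bigr)\,,
\]
where $\tau$ and the $i$-th coordinate $\Delta_i$ of $\Delta$ are applied to each of the $d^2$ entries. A set of arcs with one arc marked is specified by the starting point of that arc and by the successive lengths of the arcs and gaps. Applying \eqref{eq.key} to the entries of $b$, we find that $m$ times the derivative of (I) equals $k/n$ times the coefficient of $z^k$ in
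\[
\sum_{i_1,\ldots,i_n}\omega_{i_1\ldots i_n}\Tr\bigl({\bf h}_{i_1}(z){\bf f}(z)\cdots{\bf h}_{i_n}(z){\bf f}(z)\bigr)\,.
\]
This vanishes by \eqref{eq.pi}.

For (II), use induction on $k$. For $k<n$, the sum in \eqref{eq.key} is empty. In general, each term has at least $n-1=2d$ arcs avoiding the position $k$. Let $h=b_i\Gamma\cdots\Gamma b_{i'}$ correspond to such an arc, and let $e_{ll}\in\B$ be a diagonal matrix unit. Then $\Delta_l(h)=m\varphi(he_{ll})$ does not depend on $t$. This is clear if $i=i'$; otherwise, move $b_i$ to the end and use the induction hypothesis. At $t=0$, Fact \ref{f3} provides $h'\in\cC$ such that $\varphi(hb)=\varphi(h'b)$ for all $b\in\B$. Hence $\Delta(h)\in\Delta(\cC)$. Thus at least $2d+1$ columns of the determinant, counting $\one$, lie in a space of dimension at most $2d$, and the term vanishes.

The case $\cC=\bbc1$ of this argument shows that $\Delta(\Gamma^r)\in\bbc\one$ for every $r\ge0$. Consequently, a term of \eqref{eq.key} vanishes if all the $b_l$ in one of its arcs equal $1$. On inserting the element $1$ between consecutive factors $\Gamma$, this proves (III).

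\medskip\noindent\emph{Step 3: the range projection.}
By (I) with $b=1$, the distributions of $\Gamma$ and $S$ do not depend on $t$. At $t=0$, that of $S$ is the free Poisson law of rate $m$. So the spectrum of $S$ is $[(\sqrt m-1)^2,(\sqrt m+1)^2]$, and
\[
P_t:=CS^{-1}C^*
\]
is a projection of trace $1/m$. It is the norm limit of a sequence of polynomials in $\Gamma$, the same for all $t$. Therefore (II) and (III) hold with $P_t$ in place of $\Gamma$.

So does (I). Put $\rho_s:=(1-s\Gamma)^{-1}$. The identity
\[
(1-s\Gamma)(1-z\Gamma\rho_sb)=1-\Gamma(s+zb)\,,
\]
together with \eqref{eq.log} and (I), shows that $(\Tr\otimes\varphi)((\Gamma\rho_sb)^k)$ does not depend on $t$ when $s$ is small. By analyticity this holds for all $s\le0$. It remains to note that $-s\Gamma\rho_s\to P_t$ in norm as $s\to-\infty$.

Next, we show that for a constant $\gamma>0$ depending only on $d$, and all $b_1,\ldots,b_n\in\B$,
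\begin{equation}\label{eq.defect}
\varphi(P_tb_1\cdots P_tb_n)-\varphi(P_0b_1\cdots P_0b_n)=\gamma t\,\omega\bigl(\Delta(b_1),\ldots,\Delta(b_n)\bigr)\,.
\end{equation}
Expand $\varphi(\Gamma\rho_sb_1\cdots\Gamma\rho_sb_n)$ in powers of $s$, and apply \eqref{eq.key} to each coefficient, inserting $1$'s as before. In a non-zero term, each arc contains exactly one of $b_1,\ldots,b_n$. Summing over the numbers of inserted $1$'s on either side of $b_j$ in its arc, and in the gaps, gives
\[
m\frac d{dt}\varphi(\Gamma\rho_sb_1\cdots\Gamma\rho_sb_n)=\tau\bigl((1-sS)^{-1}\bigr)^n\,\omega\bigl(\Delta(\rho_sb_1\rho_s),\ldots,\Delta(\rho_sb_n\rho_s)\bigr)
\]
as power series in $s$. By (III) with $k=2$, the vector $\Delta(\rho_sb\rho_s)$ may be computed at $t=0$. There, Fact \ref{f3} gives
\[
\Delta(\rho_sb\rho_s)=\varphi(\rho_s)^2\Delta(b)+\bigl(\varphi(\rho_s^2)-\varphi(\rho_s)^2\bigr)\varphi(b)\one\,.
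\]
The right hand side of the preceding identity is therefore
\[
\tau\bigl((1-sS)^{-1}\bigr)^n\varphi(\rho_s)^{2n}\,\omega\bigl(\Delta(b_1),\ldots,\Delta(b_n)\bigr)\,,
\]
which does not depend on $t$. Integrate in $t$, continue analytically to $s\le0$, multiply by $(-s)^n$, and let $s\to-\infty$. This yields \eqref{eq.defect} with $\gamma=m^{-1}\tau(S^{-1})^n(1-1/m)^{2n}$.

\medskip\noindent\emph{Step 4: from one projection to an algebra.}
Let $\A$ be a $C^*$-algebra with a faithful trace, containing a projection $Q$ of trace $1/m$, and let $\cD$ be the span of $1$ and $Q$. Form the free product of $\A$ and $M_m(\cM)$ with amalgamation over $\cD$, identifying $Q$ with $P_t$. Its trace induces a trace $\varphi_t$ on the algebraic free product $\A*\B$. The conditional expectation onto $\cD$ is
\begin{equation}\label{eq.ce}
E_t(z)=m\varphi_t(Qz)Q+\frac m{m-1}\varphi_t((1-Q)z)(1-Q)\,.
\end{equation}
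For $a\in\A$, define $\ell(a)$ by $E_t(a)\in\ell(a)Q+\bbc1$; it does not depend on $t$. Put $\psi:=\varphi_\vep-\varphi_0$ and $\Psi:=\Tr\otimes\psi$. We claim that
\begin{gather}
\label{eq.a}\Psi\bigl((a+b)^k\bigr)=\Psi\bigl((ab)^k\bigr)=0,\qquad a\in M_d(\A),\ b\in M_d(\B)\,,\\
\label{eq.b}\psi=0\text{ on the algebra generated by }\A\text{ and }\cC,\text{ for $\cC$ as in (II)}\,,\\
\label{eq.c}\psi(ab_1\cdots ab_n)=\gamma\vep\,\ell(a)^n\omega\bigl(\Delta(b_1),\ldots,\Delta(b_n)\bigr),\qquad a\in\A,\ b_j\in\B\,.
\end{gather}

By Step 3, condition (ii) of Lemma \ref{l1} holds for $I_d\otimes Q$ and $\cT=M_d(\B)$. Condition (iii) then gives $\Psi((gb)^k)=0$ for all $g\in M_d(\cD)$ and $b\in M_d(\B)$. Differentiating in $g$, we get $\Psi(g'b(gb)^{k-1})=0$ for all $g'\in M_d(\cD)$. Hence the $M_d(\cD)$-valued transform $\cK_b$ is the same for $t=0$ and $t=\vep$. This is trivially true of $\cK_a$, and so it is true of $\cK_{a+b}$ by Fact \ref{f5}. Evaluating at scalar $g$ proves the assertion on sums in \eqref{eq.a}. Lemma \ref{l1} gives that on products.

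By \eqref{eq.ce} and (II) for $P_t$, the $\cD$-valued moments of elements of $\cC$ do not depend on $t$. Freeness over $\cD$ then gives \eqref{eq.b}.

Likewise, by (III) for $P_t$, the $\cD$-valued cumulants of fewer than $n$ elements of $\B$ do not depend on $t$. In the cumulant expansion of $E_t(ab_1\cdots ab_n)$, the only term which can depend on $t$ is thus the one in which $b_1,\ldots,b_n$ form a block. In that term each $a$ is a singleton. So $\psi(ab_1\cdots ab_n)$ is unchanged if $a$ is replaced by $E_t(a)$. Expanding the latter, and using (III) and \eqref{eq.defect}, proves \eqref{eq.c}.

\medskip\noindent\emph{Step 5: the matrices.}
First let $N=mN'$, and let $G=(G_1,\ldots,G_{2m})$ be independent $N'\times N'$ GUE matrices. Let $C_N$ be the $N\times N'$ matrix obtained from $C$ by substituting $G$ for $\sigma$. On the event $\max_i\|G_i\|>3$, whose probability tends to zero, use the formula for $t=0$ instead. Apply the Gram--Schmidt process to the columns of $C_N$ followed by the standard basis, discarding dependent vectors, to get a unitary matrix $O_N$. With $Q_N$ and $\widehat H_N$ as in Fact \ref{f2}, and $\widehat H_N$ independent of $G$, put
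\[
P_N:=O_NQ_NO_N^*,\qquad U_N^t:=O_N\widehat H_N\,.
\]
Given $G$, the matrix $U^t_N$ is uniform among the unitary matrices which conjugate $Q_N$ to $P_N$. For $t=0$ the projection $P_N$ is uniformly distributed, and hence $U_N^0$ is a Haar unitary matrix. For general $N$, put $N':=\lfloor N/m\rfloor$ and $U_N^t:=U^t_{mN'}\oplus I$. The required matrix is
\[
U_N:=U_N^\vep\,.
\]

Let ${\bf A}_N$ and ${\bf B}_N$ be bounded deterministic families. Replacing each matrix by its upper left $mN'\times mN'$ corner changes the normalized traces below by $O(1/N)$, so assume that $N=mN'$. Every subsequence has a further one along which $({\bf A}_N,Q_N)$ converges, and so does the family of all $N'\times N'$ blocks of ${\bf B}_N$. Let these limits generate $\A$ and $\cN$, and let ${\bf a}\subset\A$ and ${\bf b}\subset\B$ be the limits of the two families. Along this subsequence, for $t\in\{0,\vep\}$ and every $*$-polynomial $p$,
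\begin{equation}\label{eq.limit}
\tr p\bigl(U^t_N{\bf A}_N(U^t_N)^*,{\bf B}_N\bigr)\prob\varphi_t\bigl(p({\bf a},{\bf b})\bigr)\,.
\end{equation}

Indeed, the series $\Phi_i^t$ converge uniformly on matrices of norm at most $3$. By Fact \ref{f1}, $(C_NC_N^*,{\bf B}_N)$ converges in probability to $(\Gamma,{\bf b})$, and $C_N^*C_N$ to $S$. Let $f$ be bounded and continuous, with $f(0)=0$ and $f=1$ on the spectrum of $S$. Since the range of $P_N$ contains that of $C_N$,
\[
\tr\bigl|P_N-f(C_NC_N^*)\bigr|^2=\frac1m\tr\bigl|I-f(C_N^*C_N)\bigr|^2\prob0\,.
\]
Thus $(P_N,{\bf B}_N)$, and hence $(Q_N,O_N^*{\bf B}_NO_N)$, converges in probability to $(P_t,{\bf b})$. Along further subsequences this convergence is almost sure, and Fact \ref{f2}, applied conditionally on $G$, proves \eqref{eq.limit}. Since $U_N^0$ is Haar distributed, Fact \ref{f1} shows that ${\bf a}$ and ${\bf b}$ are free under $\varphi_0$.

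\medskip\noindent\emph{Step 6: conclusion.}
Suppose first that $A_N$ and $Y_N$ are bounded and deterministic. It suffices to argue along subsequences as in Step 5. Denote the limits of the two matrices by $a\in\A$ and $b\in\B$. In view of \eqref{eq.limit}, claim (a) follows from \eqref{eq.a} for $I_d\otimes a$ and $I_d\otimes b$, by the method of moments. Condition $({\sf S}_d)$ follows from \eqref{eq.a} as well, on taking for ${\bf B}_N$ the $d^2$ blocks of the given $dN\times dN$ matrix.

If $\mu$ is supported on at most $2d$ points, then $b$ generates a unital algebra of dimension at most $2d$. Hence \eqref{eq.b} proves the first case of (b) and the rest of (c).

For the second case of (b), build a directed graph with a base vertex $1$. For each monomial of $p$ which is a product of $k$ alternating powers of $a$ and $b$, attach a cycle of length $k$ at the base, with $k-1$ new vertices, and label its edges by these powers. A constant monomial gives a loop labelled $1$. Multiply the first label of each cycle by $z$ times the coefficient of the monomial. There are at most $d$ vertices, so the weighted adjacency matrix $\Lambda_z$ may be regarded as an element of $M_d(\A)+M_d(\B)$. Differentiating \eqref{eq.a} in the direction of the first diagonal matrix unit gives $\psi((\Lambda_z^k)_{11})=0$ for all $k$ and $z$. Now $p(a,b)^j$ is the finite sum, over $k$, of the coefficients of $z^j$ in $(\Lambda_z^k)_{11}$. Thus $\psi(p(a,b)^j)=0$, as required.

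In (d), the limit $b$ of $D_N$ is the diagonal matrix with entries $1,\ldots,m$. By the Vandermonde formula,
\[
\omega\bigl(\Delta(b),\ldots,\Delta(b^n)\bigr)=\ii^d\prod_{1\le i<j\le m}(j-i)\,.
\]
By \eqref{eq.ce}, $\ell(a)$ is the average of the non-increasing quantile function of $\nu$ over $(0,1/m)$, minus its average over $(1/m,1)$. This is positive, since $\nu$ is not a point mass. So (d) follows from \eqref{eq.c}.

If $A_N$ and $Y_N$ are bounded and random, set them to zero on the event that the norm bound fails. Pass to subsequences along which their spectral distributions converge almost surely, and condition on them. Independence and bounded convergence reduce all the claims to the deterministic case.

Finally, boundedness is removed from (a) and (b) by truncation, as in \cite{cch}. Let $\chi_M(x):=\max(-M,\min(x,M))$. The claims hold for $\chi_M(A_N)$ and $\chi_M(Y_N)$, with $\chi_M(v)$ and $\chi_M(y)$ in place of $v$ and $y$. By Fact \ref{f7}, this truncation changes each spectral distribution function in question by at most a constant, depending only on the polynomial, times
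\[
\nu(\{|x|\ge M\})+\mu(\{|x|\ge M\})+o_P(1)\,.
\]
This applies both to the matrices and to the limiting operators. It applies to the product too, since $A_N^{1/2}-\chi_M(A_N)^{1/2}$ has the same rank as $A_N-\chi_M(A_N)$, and similarly for $v$. Letting $M\to\infty$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
We may assume that $\|V_N\|$ is bounded by a constant. Let $\mathfrak B$ be the algebra of bounded deterministic sequences. For an element $f$ of the algebraic free product $\bbc[x]*\mathfrak B$, let $f(V_N)$ be obtained by substituting $V_N$ for $x$, and the $N$-th term for each sequence. Let $\psi(f)$ be the class of
\[
\bigl(\tr f(V_N)-\tr f(\widetilde V_N):N\ge1\bigr)
\]
modulo sequences which tend to zero in probability. Then $\psi$ is linear and tracial, and vanishes on $\mathfrak B$ and on $\bbc[x]$. It has to be shown that
\begin{equation}\label{eq.goal}
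\psi(xb_1\cdots xb_j)=0,\qquad j\le2d,\ b_1,\ldots,b_j\in\mathfrak B\,.
\end{equation}

Assume $({\sf S}_d)$, and let $\Psi:=\Tr\otimes\psi$. Then $\Psi((I_d\otimes x+b)^k)=0$ for Hermitian $b\in M_d(\mathfrak B)$. Being polynomial in $b$, this identity holds for all $b$. By Lemma \ref{l1},
\begin{equation}\label{eq.prod}
\Psi\bigl(((I_d\otimes x)b)^j\bigr)=0,\qquad b\in M_d(\mathfrak B)\,.
\end{equation}
We now use the classical staircase of matrix units. Let $e:=\lceil j/2\rceil\le d$. Consider the closed walk which takes a loop at $1$, climbs $1\to2\to\cdots\to e$, takes a new loop at $e$ if $j$ is even, and descends to $1$. It has $j$ edges. Up to rotation, it is the only closed walk using each of these edges once, because a walk which descends too early cannot climb again. Let $F_1,\ldots,F_j\in M_d(\bbc)$ be the matrix units of its successive edges, and put $b=\sum_ls_lF_l\otimes b_l$. The coefficient of $s_1\cdots s_j$ in \eqref{eq.prod} is $j\psi(xb_1\cdots xb_j)$, which proves \eqref{eq.goal}.

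Now assume $({\sf F}_\mu)$, and put $k:=2d$. Partition $\bbr$ into $k$ intervals of positive $\mu$-measure whose endpoints are not atoms. Fix a bounded deterministic Hermitian sequence $Y_N$ with limit $\mu$. For a deterministic sequence of unitary matrices $u_N$, let $E_1,\ldots,E_k\in\mathfrak B$ be the spectral projections of $u_NY_Nu_N^*$ for these intervals. The indicators of the intervals can be approximated in $L^2(\mu)$ by polynomials which are uniformly bounded on an interval containing all the spectra. Hence $\psi$ vanishes on every word in $x,E_1,\ldots,E_k$.

This remains true if every $E_l$ is replaced by $e^bE_le^{-b}$, for any $b\in\mathfrak B$. To see this, write $b=h+\ii h'$ with $h$ and $h'$ Hermitian, and conjugate instead by $\exp(\ii zh+\ii z'h')$. The differences of traces defining $\psi$ become entire functions of $(z,z')$, locally bounded uniformly in $N$. For real $(z,z')$ the conjugation is unitary, so they tend to zero in probability. Every subsequence has a further one along which they tend to zero almost surely at all rational points, and hence everywhere by Montel's theorem. Now take $(z,z')=(-\ii,1)$.

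For $b_1,\ldots,b_{k-1}\in\mathfrak B$, put $z_l:=E_lb_lE_k$, and choose $b=\sum_{l<k}s_lz_l$. Then $b^2=0$, and
\[
e^bE_le^{-b}=E_l-s_lz_l\quad(l<k),\qquad e^bE_ke^{-b}=E_k+b\,.
\]
Extracting the coefficients of $s_1\cdots s_j$ and of $s_1\cdots s_{k-1}s_i$ from the appropriate words gives
\begin{align}
\label{eq.short}\psi(x^{r_1}z_1\cdots x^{r_j}z_j)&=0,\qquad j<k,\ r_l\ge0\,,\\
\label{eq.long}\psi(xz_1\cdots xz_{k-1}xz_i)&=0,\qquad i<k\,.
\end{align}

Since $u_N$ was arbitrary, the corresponding differences of traces also tend to zero in probability when $u_N$ is a Haar unitary matrix independent of $(V_N,\widetilde V_N)$. For this choice, condition on $V_N$ and use Facts \ref{f1} and \ref{f3} along convergent subsequences. They show that the normalized trace of $x^{r_1}z_1\cdots x^{r_j}z_j$ at $V_N$ is, up to $o_P(1)$, the sum of two terms. The first is a positive constant times the normalized trace of $x^{r_1}b_1\cdots x^{r_j}b_j$, the constant being a product of $\mu$-measures of the intervals. The second is a fixed polynomial in the normalized traces of words obtained by deleting at least one of the $2j$ factors of the latter word. The same formula holds at $\widetilde V_N$. After merging neighbouring factors cyclically, each shortened word has the same form with a smaller $j$, or lies in $\bbc[x]$ or in $\mathfrak B$. By \eqref{eq.short} and induction on $j$, it follows that
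\[
\psi(x^{r_1}b_1\cdots x^{r_j}b_j)=0,\qquad j<k\,.
\]

With this in hand, the same argument applied to \eqref{eq.long} shows that the multilinear map
\[
\Omega(b_1,\ldots,b_k):=\psi(xb_1\cdots xb_k)
\]
vanishes whenever $b_k=b_i$ for some $i<k$. As $\Omega$ is invariant under cyclic rotation, it vanishes whenever two arguments coincide, and so it is alternating. But a cycle of even length $k$ is an odd permutation. Therefore $\Omega=-\Omega$, and \eqref{eq.goal} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
If the support of $\mu$ is infinite, then $({\sf F}_\mu)$ implies freeness to all orders, because Theorem \ref{t2} applies for every $d$.

For the other assertions, let $A_N$ be bounded, deterministic and diagonal, with non-increasing entries and limit $\nu$. For a given $d$, let $V_N$ be as in Theorem \ref{t1}. It is not free to order $2d+1$. Yet it satisfies $({\sf F}_\mu)$ if $\mu$ is supported on at most $2d$ points, which proves (a). It also satisfies $({\sf S}_d)$, while by Theorem \ref{t2} it cannot satisfy $({\sf S}_{d+1})$. This proves (b).
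\end{proof}

\end{document}
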